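# A short proof that $C_0^1$ local minimizers are $W_0^{1,p}$ local minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Xuan, following Brezis and Nirenberg, considered two functionals whose local minimizers in the $C_0^1$ topology are local minimizers in the Sobolev topology. We give a short direct proof for both: the energy of a uniformly elliptic operator in divergence form with Hölder coefficients, and the $p$-Laplace energy for $1<p<\infty$. The domain is bounded and smooth, and the nonlinearity has at most critical power growth. One convex minimization replaces each nearby competitor by a function that is $C^1$-close to the minimizer and has no larger energy. The proof uses no truncation of the nonlinearity, no Lagrange multiplier and no Moser iteration.

*Mathematics Subject Classifications:* 35J20, 35J60.
*Key words:* local minimizer, critical growth, divergence form operator, $p$-Laplacian, $L^1$ penalization.

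## 1 Introduction

Let $\Omega\subset\mathbb R^n$ be a bounded domain with boundary of class $C^{1,\beta}$, $0<\beta<1$. Let $C_0^1$ be the space of functions in $C^1(\overline\Omega)$ that vanish on $\partial\Omega$, with norm $\|u\|_\infty+\|\nabla u\|_\infty$. A function can be small in $W_0^{1,p}$ and still have tall spikes. For example, suppose $0\in\Omega$, $p<n$ and $0\ne\eta\in C_c^\infty(\mathbb R^n)$. If $0<\tau<(n-p)/p$, the functions $\varepsilon^{-\tau}\eta(x/\varepsilon)$ tend to $0$ in $W_0^{1,p}$ while their supremum norms tend to infinity. Hence $0$ is a local minimizer of $u\mapsto-\int_\Omega(|u|-1)^+$ in $C_0^1$ but not in $W_0^{1,p}$. Examples of Kirchhoff type are given in [12].

Brezis and Nirenberg [3] proved that this cannot happen for $\frac12\int|\nabla u|^2-\int F(x,u)$ when $f=\partial_uF$ has at most critical growth. Li and Xuan [14, Theorems 2.1 and 3.1] treated the functionals

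$$\frac12\int_\Omega\Big(\sum_{i,j=1}^n a^{ij}u_{x_i}u_{x_j}+cu^2\Big)-\int_\Omega F(x,u)
\qquad\text{and}\qquad
\frac1p\int_\Omega|\nabla u|^p-\int_\Omega F(x,u).$$

For the second one see also García Azorero, Peral Alonso and Manfredi [7] and Guo and Zhang [10].

The usual proof minimizes the functional over a small Sobolev ball, after truncating $f$ if the growth is critical. One then determines the sign of a Lagrange multiplier and estimates the constrained minimizers uniformly in the radius, the multiplier and the truncation. Brock, Iturriaga and Ubilla [5] simplified this by using balls in $L^q$, so that the multiplier does not alter the principal part of the equation. That route still needs a uniform $L^\infty$ estimate and a bound for the multiplier term. The paper [11] carries it out in detail for critical growth and the fractional $p$-Laplacian.

We proceed differently. Let $E$ be the gradient part of the functional and $u_0$ the $C_0^1$ minimizer. Given a competitor $v$ near $u_0$, we minimize the convex functional

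$$w\mapsto E(w)+M\|v-w\|_1,$$

which does not contain $f$. The Euler equation has right-hand side bounded by $M$, so the minimizer $w$ is regular and turns out to be $C^1$-close to $u_0$. Passing from $v$ to $w$ lowers $E$ by $M\|v-w\|_1$ plus a convexity remainder. The first term pays for the bounded part of $f$. The second pays for the critical part, by Sobolev's inequality.

The ingredients have precedents. Trading a competitor for a regular one by penalization is the idea of the selection principle of Cicalese and Leonardi [6] and of the work of Acerbi, Fusco and Morini [1] on isoperimetric problems. In the linear case $z=v-w$ solves $Az+M\operatorname{sign}z\ni Av$, where $A=E'$. This is an equation of the kind studied by Brezis and Strauss [4]; see [16, 17] for related decompositions in harmonic analysis. We have not seen this replacement used for the present question.

We now fix the notation and state three lemmas. There are two cases.

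**(I)** Here $p=2$, and $a^{ij}=a^{ji}\in C^{0,\beta}(\overline\Omega)$ satisfy $\sum a^{ij}\xi_i\xi_j\ge\theta|\xi|^2$ with $\theta>0$. We put
$$E(u)=\frac12\int_\Omega\sum_{i,j} a^{ij}u_{x_i}u_{x_j},\qquad Au=-\sum_{i,j}(a^{ij}u_{x_i})_{x_j}.$$

**(II)** Here $1<p<\infty$ and $\theta=1$. We put
$$E(u)=\frac1p\int_\Omega|\nabla u|^p,\qquad Au=-\Delta_pu=-\operatorname{div}(|\nabla u|^{p-2}\nabla u).$$

In both cases $E$ is convex, coercive and $C^1$ on $W_0^{1,p}(\Omega)$, with $E'=A$.

Throughout, $f$ is a Carathéodory function, $F(x,u)=\int_0^uf(x,s)\,ds$, and

$$|f(x,s)|\le K(1+|s|^{q-1}).\tag{1.1}$$

Here $q=np/(n-p)$ if $p<n$, and $q$ is any finite number larger than $p$ if $p\ge n$. Smaller powers are covered by enlarging $K$. All we use about $q$ is that

$$q>p\qquad\text{and}\qquad\|u\|_q\le S\|\nabla u\|_p\quad\text{for all }u\in W_0^{1,p}(\Omega).\tag{1.2}$$

**Lemma 1.1.** *Assume (I) or (II), and (1.1). Every weak solution $u\in W_0^{1,p}(\Omega)$ of $Au=f(x,u)$ is bounded.*

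This is known [2, 9]. A short complete proof is in the appendix. The only regularity theory we quote is the following classical estimate for a bounded right-hand side, on which the earlier proofs also rest.

**Lemma 1.2.** *Assume (I) or (II). For each $M>0$ there are $\alpha\in(0,1)$ and $C$ such that every $w\in W_0^{1,p}(\Omega)$ with $\|Aw\|_\infty\le M$ lies in $C_0^1$ and satisfies $\|w\|_{C^{1,\alpha}(\overline\Omega)}\le C$. In particular, all such $w$ lie in one compact subset of $C_0^1$.*

In case (I) this is [8, Theorems 8.16, 8.33 and 8.34]. In case (II) it is [15, Theorem 1], which also requires a bound for $\|w\|_\infty$. To obtain one, let $\Omega\subset\{|x_1|<d\}$, $p'=p/(p-1)$ and $b=M^{1/(p-1)}(d^{p'}-|x_1|^{p'})/p'$. Then $Ab=M$, and testing $A(\pm w)-Ab\le0$ with $(\pm w-b)^+$ gives $|w|\le b$.

The next lemma provides the replacement.

**Lemma 1.3.** *Assume (I) or (II). Let $u_0\in W_0^{1,p}(\Omega)$ satisfy $2\|Au_0\|_\infty\le M$, where $0<M<\infty$. To each $v\in W_0^{1,p}(\Omega)$ one can assign $w\in C_0^1$ so that*

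$$\langle Aw,v-w\rangle=M\|v-w\|_1,\tag{1.3}$$

*and $w\to u_0$ in $C_0^1$ as $v\to u_0$ in $W_0^{1,p}(\Omega)$.*

**Proof.** The functional $J(w)=E(w)+M\|v-w\|_1$ is convex, continuous and coercive on $W_0^{1,p}(\Omega)$. Let $w$ minimize it. For $\varphi\in W_0^{1,p}(\Omega)$ and $t\in\mathbb R$, minimality gives
$$E(w+t\varphi)-E(w)\ge-M|t|\,\|\varphi\|_1.$$
Hence $|\langle Aw,\varphi\rangle|\le M\|\varphi\|_1$, that is, $\|Aw\|_\infty\le M$. By Lemma 1.2, $u_0$ and all the functions $w$ lie in one compact subset of $C_0^1$.

For $t<1$ we have
$$J(w+t(v-w))=E(w+t(v-w))+M(1-t)\|v-w\|_1.$$
The derivative at $t=0$ vanishes, which is (1.3).

Finally, the convexity of $E$, the inequality $J(w)\le J(u_0)$ and the triangle inequality give, in this order,

$$\begin{aligned}
-\tfrac M2\|w-u_0\|_1\le E(w)-E(u_0)&\le M\|v-u_0\|_1-M\|v-w\|_1\\
&\le 2M\|v-u_0\|_1-M\|w-u_0\|_1 .
\end{aligned}$$

Thus $\|w-u_0\|_1\le4\|v-u_0\|_1$. On a compact subset of $C_0^1$, convergence in $L^1$ implies convergence in $C_0^1$. $\square$

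## 2 Elliptic operators in divergence form

Let $a^{ij}$ be as in (I), let $c\in L^\infty(\Omega)$ have any sign, and set

$$\Phi(u)=\int_\Omega\Big[\frac12\Big(\sum_{i,j=1}^n a^{ij}u_{x_i}u_{x_j}+cu^2\Big)-F(x,u)\Big]dx .$$

For $n>2$, condition (1.1) reads $|f(x,s)|\le K(1+|s|^{(n+2)/(n-2)})$. The following statement contains the main theorem of [14], where the coefficients are taken sufficiently smooth.

**Theorem 2.1.** *Assume (I) and (1.1). Let $u_0\in H_0^1(\Omega)$, and suppose that for some $r>0$*

$$\Phi(u_0)\le\Phi(u_0+\varphi)\quad\text{for all }\varphi\in C_0^1\text{ with }\|\varphi\|_{C_0^1}\le r.\tag{2.1}$$

*Then there is $\epsilon_0>0$ such that $\Phi(u_0)\le\Phi(v)$ for all $v\in H_0^1(\Omega)$ with $\|v-u_0\|_{H_0^1}\le\epsilon_0$.*

**Proof.** Replacing $f(x,s)$ by $f(x,s)-c(x)s$ preserves (1.1), so we may assume $c=0$. We may also assume $r\le1$.

**1.** By (2.1), $\langle Au_0,\varphi\rangle=\int_\Omega f(x,u_0)\varphi$ for $\varphi\in C_c^\infty(\Omega)$. By density, $u_0$ is a weak solution of $Au_0=f(x,u_0)$. Lemma 1.1 shows that $u_0$ is bounded. Hence $Au_0$ is bounded, and $u_0\in C_0^1$ by Lemma 1.2. By (1.1) there is $B>0$ such that

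$$|F(x,s+t)-F(x,s)|\le B(|t|+|t|^q)\qquad\text{for }|s|\le\|u_0\|_\infty+1,\ t\in\mathbb R.\tag{2.2}$$

**2.** Fix $M\ge B+2\|Au_0\|_\infty$. Given $v$, take $w$ from Lemma 1.3 and put $z=v-w$. As $v\to u_0$ in $H_0^1$, we have $w\to u_0$ in $C_0^1$, and therefore $z\to0$ in $H_0^1$. So for $v$ close enough to $u_0$ we have $\|w-u_0\|_{C_0^1}\le r$. Then $\Phi(u_0)\le\Phi(w)$ by (2.1), and (2.2) applies with $s=w(x)$. It remains to show that $\Phi(w)\le\Phi(v)$.

**3.** Since $E$ is quadratic, (1.3) gives $E(v)-E(w)=M\|z\|_1+E(z)$. By (2.2) and (1.2),

$$\Phi(v)-\Phi(w)\ \ge\ E(z)+(M-B)\|z\|_1-B\|z\|_q^q\ \ge\ \frac\theta2\|\nabla z\|_2^2-BS^q\|\nabla z\|_2^q .$$

Because $q>2$, the right side is nonnegative when $\|\nabla z\|_2$ is small. This holds for all $v$ close enough to $u_0$. $\square$

**Remark 2.2.** Here and in Theorem 3.1 it is enough to assume (2.1) for $\varphi\in C_c^\infty(\Omega)$. Indeed, any $\varphi\in C_0^1$ satisfies $|\varphi|\le\|\nabla\varphi\|_\infty\operatorname{dist}(\cdot,\partial\Omega)$. Cutting off near $\partial\Omega$ and mollifying, we approximate $\varphi$ in $W_0^{1,p}$ by functions in $C_c^\infty(\Omega)$ of $C^1$ norm at most $C\|\varphi\|_{C_0^1}$. By continuity of $\Phi$, (2.1) follows with $r/C$ in place of $r$.

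## 3 The $p$-Laplace operator

We turn to the functional

$$\Phi(u)=\frac1p\int_\Omega|\nabla u|^p\,dx-\int_\Omega F(x,u)\,dx .$$

Only the last step of the proof has to be changed.

**Theorem 3.1.** *Let $1<p<\infty$ and assume (1.1). If $u_0\in W_0^{1,p}(\Omega)$ satisfies (2.1) for this $\Phi$ and some $r>0$, then $u_0$ is a local minimizer of $\Phi$ in $W_0^{1,p}(\Omega)$.*

**Proof.** **1.** Steps 1 and 2 of the previous proof apply unchanged in case (II), with $W_0^{1,p}$ in place of $H_0^1$. We take $M=2^qB+1+2\|Au_0\|_\infty$. For $v$ close to $u_0$ we obtain $w$ with $\Phi(u_0)\le\Phi(w)$ and $\|w-u_0\|_{C_0^1}\le1$. Moreover $z=v-w\to0$ in $W_0^{1,p}$ as $v\to u_0$. Again we must show that $\Phi(w)\le\Phi(v)$.

**2.** Put
$$D=\tfrac1p|\nabla w+\nabla z|^p-\tfrac1p|\nabla w|^p-|\nabla w|^{p-2}\nabla w\cdot\nabla z,\qquad \zeta=(|z|-1)^+\in W_0^{1,p}(\Omega).$$
By convexity $D\ge0$, and by (1.3),
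$$E(v)-E(w)=M\|z\|_1+\int_\Omega D.$$

Since $|\nabla w|\le R:=\|\nabla u_0\|_\infty+1$ and $p>1$, there is $T=T(p,R)$ such that $D\ge|\nabla z|^p/(2p)$ wherever $|\nabla z|\ge T$. Hence $|\nabla z|^p\le C_0(D+1)$ with $C_0=\max\{2p,T^p\}$. Now $|\nabla\zeta|=|\nabla z|$ on $\{|z|>1\}$ and $\nabla\zeta=0$ elsewhere, so

$$|\nabla\zeta|^p\le C_0(D+|z|)\quad\text{a.e. in }\Omega.\tag{3.1}$$

**3.** Considering $|z|\le2$ and $|z|>2$ separately, we see that $|z|+|z|^q\le2^q(|z|+\zeta^q)$. So (2.2), the choice of $M$, (3.1) and (1.2) give

$$\Phi(v)-\Phi(w)\ \ge\ \int_\Omega(D+|z|)-2^qB\|\zeta\|_q^q\ \ge\ \frac1{C_0}\|\nabla\zeta\|_p^p-2^qBS^q\|\nabla\zeta\|_p^q .$$

We have $q>p$ and $\|\nabla\zeta\|_p\le\|\nabla z\|_p\to0$. Thus the right side is nonnegative for all $v$ close enough to $u_0$. $\square$

## 4 Appendix

**Proof of Lemma 1.1.** We use the classical differential inequality for level sets, as in [13, Chapter 2, §5]. Suppose that $u$ is unbounded. For $k\ge1$ put

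$$\zeta_k=(|u|-k)^+,\qquad m(k)=|\{|u|>k\}|,\qquad y(k)=\int_\Omega\zeta_k=\int_k^\infty m(t)\,dt .$$

Then $y$ is positive and Lipschitz, and $y'=-m$ almost everywhere. Below, $C$ and $\delta$ denote positive constants independent of $k$.

**1.** On $\{|u|>k\}$ we have $|f(x,u)|\le C(k^{q-1}+\zeta_k^{q-1})$. Testing the equation with $\zeta_k\operatorname{sign}u$ and using (1.2), we get

$$\theta S^{-p}\|\zeta_k\|_q^p\le\theta\|\nabla\zeta_k\|_p^p\le Ck^{q-1}y(k)+C\|\zeta_k\|_q^q .$$

Since $q>p$ and $\|\zeta_k\|_q\to0$, the last term can be absorbed for large $k$. Thus $\|\zeta_k\|_q^p\le Ck^{q-1}y(k)$. Hölder's inequality $y\le\|\zeta_k\|_q\,m^{1-1/q}$ then gives, for large $k$,

$$y^{p-1}\le Ck^{q-1}m^{p(q-1)/q}.\tag{4.1}$$

**2.** Let $\sigma=\frac{q-p}{p(q-1)}>0$. Raising (4.1) to the power $\frac q{p(q-1)}$ yields $y^{1-\sigma}\le Ck^{q/p}m$. This means that

$$-(y^\sigma)'\ge\delta k^{-q/p}\qquad\text{for almost every large }k.$$

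Integrating from $k$ to $2k$, we find $y(k)^\sigma\ge\delta k^{1-q/p}=\delta k^{-(q-1)\sigma}$. So $k^{q-1}y(k)$ stays bounded away from zero as $k\to\infty$. But

$$k^{q-1}y(k)\le\int_{\{|u|>k\}}|u|^q\longrightarrow0,$$

a contradiction. $\square$

## References

[1] E. Acerbi, N. Fusco and M. Morini, Minimality via second variation for a nonlocal isoperimetric problem, Comm. Math. Phys. 322 (2013), 515–557.

[2] H. Brezis and T. Kato, Remarks on the Schrödinger operator with singular complex potentials, J. Math. Pures Appl. 58 (1979), 137–151.

[3] H. Brezis and L. Nirenberg, $H^1$ versus $C^1$ local minimizers, C. R. Acad. Sci. Paris Sér. I 317 (1993), 465–472.

[4] H. Brezis and W. A. Strauss, Semi-linear second-order elliptic equations in $L^1$, J. Math. Soc. Japan 25 (1973), 565–590.

[5] F. Brock, L. Iturriaga and P. Ubilla, A multiplicity result for the $p$-Laplacian involving a parameter, Ann. Henri Poincaré 9 (2008), 1371–1386.

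[6] M. Cicalese and G. P. Leonardi, A selection principle for the sharp quantitative isoperimetric inequality, Arch. Ration. Mech. Anal. 206 (2012), 617–643.

[7] J. P. García Azorero, I. Peral Alonso and J. J. Manfredi, Sobolev versus Hölder local minimizers and global multiplicity for some quasilinear elliptic equations, Commun. Contemp. Math. 2 (2000), 385–404.

[8] D. Gilbarg and N. S. Trudinger, Elliptic Partial Differential Equations of Second Order, 2nd ed., Springer, 1983.

[9] M. Guedda and L. Véron, Quasilinear elliptic equations involving critical Sobolev exponents, Nonlinear Anal. 13 (1989), 879–902.

[10] Z. Guo and Z. Zhang, $W^{1,p}$ versus $C^1$ local minimizers and multiplicity results for quasilinear elliptic equations, J. Math. Anal. Appl. 286 (2003), 32–50.

[11] A. Iannizzotto, S. Mosconi and M. Squassina, Sobolev versus Hölder minimizers for the degenerate fractional $p$-Laplacian, arXiv:1907.08814.

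[12] L. Iturriaga and E. Massa, Sobolev versus Hölder local minimizers in degenerate Kirchhoff type problems, arXiv:1906.07685.

[13] O. A. Ladyzhenskaya and N. N. Ural'tseva, Linear and Quasilinear Elliptic Equations, Academic Press, 1968.

[14] Y. Li and B. Xuan, Two functionals for which $C_0^1$ minimizers are also $W_0^{1,p}$ minimizers, Electron. J. Differential Equations 2002 (2002), No. 09, 1–18.

[15] G. M. Lieberman, Boundary regularity for solutions of degenerate elliptic equations, Nonlinear Anal. 12 (1988), 1203–1219.

[16] D. Spector and C. B. Stockdale, The weak-type $(1,1)$ bound for the Hardy–Littlewood maximal function is $O(\sqrt n\log n)$, arXiv:2609.05377.

[17] The Brézis–Strauss decomposition and its applications, preprint, arXiv:2612.06870.
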